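# Size-independent relaxation of low-rank anti-Hebbian networks at every temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider networks of $N$ spins whose synaptic matrix, in units of temperature, is negative semidefinite of rank $r$, with entries at most $b$ in modulus. Failed unlearning produces the case $r=1$. We prove that, in any external field, the relaxation time of Glauber dynamics is at most $(2r)^{Cr}e^{Cbr}$ sweeps, whatever $N$. The activation exponent $br$ is optimal up to the absolute constant $C$. We show also that a bound independent of $N$ survives the addition of any matrix whose spectral width is at most $1-\delta$, for fixed $\delta>0$.

## 1 INTRODUCTION

Unlearning was proposed as a way to improve a Hopfield-type memory by subtracting rank-one terms from its synaptic matrix (Hopfield et al, 1983). In the convergent version (Plakhov & Semenov, 1994) one starts from the Hebb matrix $J^{(0)}=J^H$, draws random states $S^{(m)}$, and puts
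$$J^{(m+1)}=J^{(m)}-\varepsilon N^{-1}(J^{(m)}S^{(m)})(J^{(m)}S^{(m)})^T. \tag{1}$$
Up to normalization the iterates tend either to a projector or, when unlearning fails, to a matrix $-\xi\xi^T$ with $|\xi|=1$.

Semenov & Shuvalova (1996) argued that the latter matrix keeps no memory at all. They proved that any two of its metastable states are joined by a chain of steps, each made of one spin flip and a relaxation. This does not tell how long thermal dynamics takes to find such a chain, since the passages could become narrow as $N$ grows. Nor does it cover several unlearned directions, or a remnant of the Hebb matrix. These are the questions treated here.

For a symmetric matrix $J$, an inverse temperature $\beta$ and a field $h\in\mathbf R^N$, let
$$\mu(S)\propto\exp\left(\tfrac\beta2S^TJS+h\cdot S\right),\qquad S\in\{\pm1\}^N.$$
In Glauber dynamics each spin is redrawn at rate one from its conditional law. The relaxation time $\tau$, measured in sweeps, is the least constant such that for all $f$
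$$\operatorname{Var}_\mu f\le\tau\,\mathcal E(f),\qquad \mathcal E(f)=\sum_i\mathbf E_\mu\operatorname{Var}(f\mid S_j,\ j\ne i).$$
It bounds the lifetime of every memory. Indeed, if $\mu(\Omega)\le1/2$, however small this weight may be, the dynamics started from $\mu(\cdot\mid\Omega)$ stays in $\Omega$ up to time $t$ with probability at most $e^{-t/2\tau}$.

Self-interactions do not affect $\mu$. We suppose that
$$\beta J=K-A^TA+\text{(a diagonal matrix)},\qquad |a_i|^2\le b, \tag{2}$$
where $A$ is an $r\times N$ matrix with columns $a_i$, and $r\ge1$. We bound $\tau$ independently of $N$ and $h$, first for $K=0$ and then for $0\preceq K\preceq(1-\delta)I$. The number $b$ is arbitrary, and the eigenvalues of $A^TA$ may be as large as $bN$.

For $A=0$ it is known that $\tau\le1/\delta$ (Eldan et al, 2022, following Bauerschmidt & Bodineau, 2019). Negative outliers have proved harder. Koehler et al (2022) gave a sampling algorithm whose cost is exponential in their total size, and showed that sampling is NP-hard already for $r=1$ if $b$ is unrestricted. An outlier along the constant vector was treated by Anari et al (2024) and Chen et al (2025a). The closest result is that of Mikulincer & Sohn (2025), who allow one outlier in a general direction when $b\le N^{-c}$. In that range they obtain more than we do, namely a modified logarithmic Sobolev inequality.

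Guo et al (2026) bound $\tau$ whenever the zero-diagonal matrix $(\tanh\beta J_{ij})$ has largest eigenvalue below 1. For $r=1$ and $K=0$ this covers equal $|a_i|$ at all temperatures. It fails for large $N$ once two fixed values $x>y>0$ each occur in half of the columns, because $\tanh x^2\tanh y^2<\tanh^2xy$. To our knowledge, no bound independent of $N$ was available for general $A$ and fixed $b$, even when $r=1$.

Throughout, $C$ denotes absolute constants.

## 2 RELAXATION TIME AT FINITE RANK

**Proposition 1.** *If (2) holds with $K=0$, then for all $N$ and $h$*
$$\tau\le\exp\{Cr(b+\log2r)\}.$$
*For all $r$, $b$ and $N>r$ there is such a network with $\tau\ge16^{-r-1}e^{br/2}$.*

For the upper bound we may assume $b\ge1$. Put $\Lambda=r(b+\log2r)$, and write $X\lesssim Y$ for $X\le e^{C\Lambda}Y$. Multiplying $A$ by an absolute constant changes only $C$. Let $H(x)=|Ax|^2/2$ and $w_\gamma=e^{-\gamma H}$. For a positive weight $w$ put
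$$\mathcal D_w(f)=\sum_{\{S,S'\}}\min\{w(S),w(S')\}\,(f(S)-f(S'))^2,$$
the sum running over the edges of the cube. In $\mathcal E$ the edge coefficient is $\mu(S)\mu(S')/(\mu(S)+\mu(S'))$, so $\mathcal E\le\mathcal D_\mu\le2\mathcal E$. The state $S$ with spin $i$ flipped is denoted by $S^i$.

We first put the problem in another form. It is enough to prove, for the zero-field measure $\nu\propto w_2$ and all $f$ and $\theta$, that
$$\big(\mathbf E_\nu[f(S)\,\theta\cdot S]\big)^2\lesssim|\theta|^2\,\mathcal D_\nu(f). \tag{3}$$

To see this we use duplicate variables (Lebowitz, 1974; for their use in mixing problems see Morris & Sinclair, 2004, and Galanis & Štefankovič, 2026). Let $S,S'$ be independent with law $\mu$, and let $D=\{i:S_i\ne S_i'\}$. Given $U=S+S'$, the field cancels and $S_D$ has the law $\nu_U\propto\exp(-|A_DS_D|^2)$. Moreover
$$\operatorname{Cov}_\mu(f,\theta\cdot S)=\mathbf E[f(S)\,\theta\cdot(S-S')]=2\mathbf E[f(S)\,\theta_D\cdot S_D].$$
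Apply (3) to $A_D$, and then the Cauchy–Schwarz inequality in $U$:
$$\operatorname{Cov}_\mu(f,\theta\cdot S)^2\lesssim\mathbf E|\theta_D|^2\ \mathbf E\,\mathcal D_{\nu_U}(f).$$
Here $\mathbf E|\theta_D|^2=\frac12\sum_i\theta_i^2\operatorname{Var}S_i$. The coefficient of the edge $\{S,S^i\}$ in $\mathbf E\mathcal D_{\nu_U}$ is
$$\sum_{S':\,S'_i=-S_i}\min\{\mu(S)\mu(S'),\ \mu(S^i)\mu(S'^{\,i})\}\le\min\{\mu(S),\mu(S^i)\}.$$
The choice $\theta_i=\operatorname{Cov}(f,S_i)/\operatorname{Var}S_i$ therefore gives, for every field $h$,
$$\sum_i\operatorname{Var}\mathbf E[f\mid S_i]\le\kappa\,\mathcal E(f),\qquad\kappa=e^{C\Lambda}. \tag{4}$$

The passage from (4) to $\tau\le\kappa$ is the local-to-global argument of Chen et al (2025b). Fixing one spin leaves a model of the same kind, so by induction on $N$
$$N\operatorname{Var}f=\sum_i\mathbf E\operatorname{Var}(f\mid S_i)+\sum_i\operatorname{Var}\mathbf E[f\mid S_i]\le\kappa(N-1)\mathcal E(f)+\kappa\,\mathcal E(f).$$

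It remains to establish (3). We need four lemmas.

**Lemma 1.** *If $S$ and $S'$ differ in $k$ spins, these can be flipped one at a time so that $H\le\max\{H(S),H(S')\}+2bk$ along the way.*

*Proof.* Let the current state $z$ differ from $S'$ on a set $D$ of size $j\ge1$. By convexity
$$\sum_{i\in D}(H(z^i)-H(z))=Az\cdot A(S'-z)+2\sum_{i\in D}|a_i|^2\le H(S')-H(z)+2bj.$$
Hence some $i\in D$ has $H(z^i)\le\max\{H(z),H(S')\}+2b$. Flip it and repeat. ∎

**Lemma 2.** *For independent spins with variances $v_i$, and $V=\operatorname{diag}(v_i)$,*
$$\det(I+AVA^T)^{-1/2}\lesssim\sup_u\mathbf Ee^{-|AS-u|^2/2}\lesssim\det(I+AVA^T)^{-1/2}.$$

*Proof.* Up to the factor $(2\pi)^{r/2}$, the expectation is the density at $u$ of $AS+G$, with $G$ an independent standard Gaussian vector. The covariance of $AS+G$ is $I+AVA^T$. By Chebyshev's inequality, half of its mass lies in an ellipsoid of volume at most $(8r)^{r/2}\det(I+AVA^T)^{1/2}$. This gives the lower bound.

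For the upper bound we use the method of Esseen (1968). Put $\omega=(br)^{-1/2}$, $\operatorname{sinc}y=y^{-1}\sin y$ and
$$k(y)=\operatorname{sinc}^2\frac{\omega y}2+\operatorname{sinc}^2\frac{\omega y+\pi}2\ \ge\ \frac4{(|y|+\pi)^2}\ \ge\ C^{-1}e^{-y^2/2}.$$
One has $k(y)=\int_{-\omega}^\omega\hat k(t)e^{\mathrm ity}dt$ with $|\hat k|\le2/\omega$. For $|s|\le1$,
$$|\mathbf Ee^{\mathrm isS_i}|=(1-v_i\sin^2s)^{1/2}\le e^{-v_is^2/4},$$
and $|a_i\cdot t|\le1$ on $[-\omega,\omega]^r$. Majorizing each of the $r$ Gaussian factors by $Ck$, we get
$$\mathbf Ee^{-|AS-u|^2/2}\le(C/\omega)^r\int_{[-\omega,\omega]^r}e^{-t^TAVA^Tt/4}\,dt.$$
On this cube $|t|\le1$. Insert the factor $e^{(1-|t|^2)/4}\ge1$ and integrate over $\mathbf R^r$. ∎

The main step takes place in the solid cube $[-1,1]^N$. For a point $x$ of it, let $B=B(x)=\{i:|x_i|<1\}$ be the set of free coordinates. Let $dx$ be $|B|$-dimensional Lebesgue measure on each open face, with unit mass at each vertex. Put
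$$Q=A^TA,\qquad d(B)=\det Q_{BB},\qquad d(\emptyset)=1,\qquad\Delta=\sum_Bd(B)=\det(I+AA^T).$$
Note that $d(B)=0$ for $|B|>r$.

**Lemma 3.** *For every $C^1$ function $F$ on the solid cube,*
$$\min_c\int d(B)\,(F-c)^2e^{-H}dx\lesssim\int\sum_{j\in B}d(B\setminus j)\,(\partial_jF)^2e^{-H}dx. \tag{5}$$
*Moreover,*
$$2^{-N}\sum_Se^{-H(S)}\gtrsim\Delta^{-1/2}. \tag{6}$$

*Proof.* We study the optimum of a randomly perturbed energy, in the spirit of Papandreou & Yuille (2011). Let $G$ be standard Gaussian in $\mathbf R^r$. Let $L_1,\dots,L_N$ be independent of it and of each other, with the logistic density $\rho(s)=1/(2\cosh^2s)$. Thus
$$\mathbf P(L_i>s)=\frac{e^{-s}}{2\cosh s},\qquad\mathbf P(L_i>|s|)\le\rho(s).$$
For $\eta>0$ and $z=L+A^TG$, let $x$ be the unique maximizer of $z\cdot x-H(x)-\eta|x|^2/2$ over the solid cube.

The optimality condition reads $x=\phi(y)$ with $y=z-Qx$, where $\phi(y)_i$ is $y_i/\eta$ clipped to $[-1,1]$. So $y\mapsto z=y+Q\phi(y)$ is a piecewise affine bijection of $\mathbf R^N$. Its Jacobian is $\eta^{-|B|}d_\eta(B)$, where $d_\eta(B)=\det(\eta I+Q_{BB})$. Almost everywhere $\partial x/\partial z=M$, the matrix $(\eta I+Q_{BB})^{-1}$ extended by zeros.

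*The variance of $F(x)$.* Write $q=\nabla F^TM\nabla F$. The variance is at most the sum of the expected variances in $G$ and in each $L_i$ (Efron & Stein, 1981). By the Gaussian Poincaré inequality and $MQM\preceq M$, the vector $G$ contributes at most $\mathbf E|AM\nabla F|^2\le\mathbf Eq$.

When only $L_i$ varies, $x_i$ is nondecreasing with derivative $M_{ii}$, so $\int M_{ii}\,dL_i\le2$. Also $(M\nabla F)_i^2\le M_{ii}\,q\,1_{i\in B}$. The Cauchy–Schwarz inequality gives
$$\big(F|_{L_i=s}-F|_{L_i=0}\big)^2\le2\left|\int_0^sq\,1_{i\in B}\,dL_i\right|.$$
Average over $s$ with density $\rho$. By the tail bound above, $L_i$ contributes at most $2\mathbf E[q1_{i\in B}]$. Finally, $q\le|B|\sum_{j\in B}M_{jj}(\partial_jF)^2$, and Cramer's rule gives $M_{jj}$. Hence
$$\operatorname{Var}F(x)\le\mathbf E\Big[(2|B|+1)|B|\sum_{j\in B}\frac{d_\eta(B\setminus j)}{d_\eta(B)}(\partial_jF)^2\Big]. \tag{7}$$

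*The law of $x$.* Put $\lambda=Ax-G$, so that $L=y+A^T\lambda$. For fixed $G$, change variables from $L$ to $y$ and integrate out the $y_i$ with $i\notin B$. The density of $x$ with respect to $dx$ is then $d_\eta(B)\Theta_\eta(x)$, where
$$\Theta_\eta(x)=\mathbf E_G\prod_{i\in B}\rho(\eta x_i+a_i\cdot\lambda)\prod_{i\notin B}\mathbf P(L_i>\eta+x_i\,a_i\cdot\lambda)\le1.$$
At $\eta=0$ the factors $e^{-x_ia_i\cdot\lambda}$ cancel the shift in the Gaussian law of $\lambda$. This gives the identity
$$\Theta_0(x)=2^{-N}e^{-H(x)}\ \mathbf E\Big[\prod_{i=1}^N\frac1{\cosh(a_i\cdot G)}\prod_{i\in B}\frac{e^{x_i\,a_i\cdot G}}{\cosh(a_i\cdot G)}\Big]. \tag{8}$$

For $|B|\le r+1$ the expectation in (8) equals $\Delta^{-1/2}$ up to a factor $e^{\pm C\Lambda}$. Indeed, $\cosh s\le e^{s^2/2}$ and the symmetry of $G$ bound it below by $\mathbf Ee^{-|A^TG|^2}\ge2^{-r/2}\Delta^{-1/2}$. For the upper bound, the second product is at most $2^{r+1}$. Next, $\prod_i\cosh s_i$ is the mean of $\cosh(\sum\pm s_i)$ over all signs, so it is at least $\cosh|s|$ by convexity of $t\mapsto\cosh\sqrt t$. Therefore
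$$e^{-|g|^2/2}\prod_i\frac1{\cosh(a_i\cdot g)}\le4\exp\big(-|(I+AA^T)^{1/2}g|\big),$$
and the right side has integral at most $4(2\sqrt r)^r\Delta^{-1/2}$.

Now let $\eta\to0$ in (7), using bounded convergence. Only faces with $|B|\le r+1$ survive, and (5) follows.

The total mass of $d(B)\Theta_0$ is one, so $1\lesssim2^{-N}\Delta^{-1/2}\int d(B)e^{-H}dx$. Rounding the free coordinates of $x$ independently and without bias raises the mean of $H$ by at most $b|B|/2$. For $|B|\le r$ we thus have $e^{-H(x)}\lesssim\sum e^{-H(S)}$, summed over the vertices of the face. It follows that $\int d(B)e^{-H}dx\lesssim\Delta\sum_Se^{-H(S)}$, which gives (6). ∎

We next carry (5) back to the vertices, at the price of a change of temperature.

**Lemma 4.** *For every $f$ on $\{\pm1\}^N$,*
$$\min_c\sum_Sw_{5/4}(S)(f(S)-c)^2\lesssim\mathcal D_{w_{3/4}}(f).$$

*Proof.* Number the spins so that $t_i=\sum_{B\ni i}d(B)$ is nonincreasing. Since $\sum_it_i\le r\Delta$,
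$$i\,t_i\le r\Delta. \tag{9}$$
For $r=1$ this is the order by $|a_i|$. As in Semenov & Shuvalova (1996), a change of one coordinate will be answered only by weaker ones.

Let $\sigma(t)=\sin(\pi t/2)$ on $[-1,1]$ and $\sigma(t)=\operatorname{sgn}t$ elsewhere. Given $x$, draw $S_1,S_2,\dots$ in turn, giving $S_i$ the conditional mean
$$\sigma\big(x_i-(1-x_i^2)\,a_i\cdot s_i/b\big),\qquad s_i=\sum_{l<i}(S_l-x_l)a_l.$$
If $i\notin B$, then $S_i=x_i$. If $i\in B$, the value $+1$ is possible only when the argument of $\sigma$ exceeds $-1$, and the value $-1$ only when it is below $1$. In both cases $(S_i-x_i)\,a_i\cdot s_i<b$, so $|s_{i+1}|^2\le|s_i|^2+6b$. Every possible outcome therefore satisfies
$$|A(S-x)|^2\le6b|B|. \tag{10}$$

We apply (5) to the $C^1$ function $F(x)=\mathbf Ef(S)$. Write $\mathcal D=\mathcal D_{w_{3/4}}(f)$, and let $\mathcal D_i$ be the part due to edges in direction $i$. The parts due to the edges of a face $\mathcal F$ are written $\mathcal D(\mathcal F)$ and $\mathcal D_i(\mathcal F)$.

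*(i) The right side of (5).* Let $x\in\mathcal F$, $k=|B|\le r+1$ and $j\in B$. The law of the spins preceding $j$ does not depend on $x_j$. Given those spins, let $p$ be the probability of a particular completion. Differentiating its factors gives $|\partial_jp|\le5k$. These derivatives sum to zero over all completions, and they vanish where $p=0$, since $p\ge0$. Hence
$$|\partial_jF(x)|\le5k2^k\max|f(S)-f(S')|,$$
the maximum being over possible outcomes that agree before $j$.

By Lemma 1 and (10), two such outcomes are joined by at most $k$ flips, of spins $i\in B$ with $i\ge j$, along which $H\le\frac43H(x)+14bk$. Therefore
$$e^{-H(x)}(\partial_jF)^2\lesssim\sum_{i\in B,\ i\ge j}\mathcal D_i(\mathcal F).$$
For fixed $B\ni i$, each edge in direction $i$ belongs to exactly one face with free set $B$. So the right side of (5) is
$$\lesssim\sum_i\mathcal D_i\sum_{j\le i}\ \sum_{B\ni i,j}d(B\setminus j)\le\sum_i\mathcal D_i\,\big(\Delta+(i-1)t_i\big)\le(r+1)\Delta\,\mathcal D,$$
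where the last step uses (9).

*(ii) The left side of (5).* Let $S$ be a vertex of a face $\mathcal F$ with $|B|\le r$. The points $x\in\mathcal F$ with $|x_i-S_i|\le1/r$ for all $i$ have measure at least $r^{-r}$. For them $|A(x-S)|\le\sqrt b$, whence $H(x)\le\frac54H(S)+3b$.

By (10) and Lemma 1, $S$ is joined inside the face to every possible rounding of such an $x$, by at most $r$ flips along which $H\le\frac53H(S)+22br$. Thus $w_{5/4}(S)(f(S)-F(x))^2\lesssim\mathcal D(\mathcal F)$. Averaging over these $x$, we obtain for every $c$
$$w_{5/4}(S)(f(S)-c)^2\lesssim\int_{\mathcal F}(F-c)^2e^{-H}dx+\mathcal D(\mathcal F).$$
Multiply by $d(B)$ and sum over $S$ and $B$. Each face is counted at most $2^r$ times, so
$$\Delta\sum_Sw_{5/4}(f-c)^2\lesssim\int d(B)(F-c)^2e^{-H}dx+\Delta\,\mathcal D.$$
Together with (5) and part (i), this proves the lemma. ∎

*Proof of Proposition 1.* By rescaling $A$, Lemma 4 also holds with the pair of exponents $(\frac54,\frac34)$ replaced by $(\frac{10}3,2)$ or by $(\frac23,\frac25)$. The function $\ell=\theta\cdot S$ is odd, so it has mean zero under every $w_\gamma$. Hence
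$$\Big(\sum w_2f\ell\Big)^2\le\min_c\sum w_{10/3}(f-c)^2\cdot\sum w_{2/3}\ell^2\lesssim\mathcal D_{w_2}(f)\,\mathcal D_{w_{2/5}}(\ell).$$
Further, $\mathcal D_{w_{2/5}}(\ell)\le2|\theta|^2\sum w_{2/5}$. Lemma 2 and (6) give $\sum w_{2/5}\lesssim2^N\Delta^{-1/2}\lesssim\sum w_2$. Dividing by $(\sum w_2)^2$ we arrive at (3), and the upper bound is proved.

For the lower bound take $h=0$ and $n=r+1$. On the first $n$ spins put $A^TA=b(I-n^{-1}\mathbf 1\mathbf 1^T)$, and leave the other spins uncoupled. On the $n$-cube $H=\frac b2(n-m^2/n)$, where $m=S_1+\dots+S_n$. Let $f$ be the indicator of $m>0$. Both constant states have probability at least $2^{-n}$, so $\operatorname{Var}f\ge4^{-n}$. Every edge on which $f$ changes has an end with $|m|\le1$, whose probability is at most $e^{-br/2}$. Thus $\mathcal E(f)\le4^ne^{-br/2}$. ∎

## 3 RELAXATION IN THE PRESENCE OF FURTHER COUPLINGS

**Proposition 2.** *If (2) holds with $0\preceq K\preceq(1-\delta)I$ and $0<\delta\le1$, then for all $N$ and $h$*
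$$\tau\le\tau_*:=\exp\{Cr(b+\log2r)\log2r+Cr/\delta\}.$$

The hypothesis can be read off the spectrum. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $J$, and suppose that
$$\beta(\lambda_N-\lambda_{r+1})\le1-\delta.$$
Take for $K$ and $A^TA$ the positive and negative parts of $\beta(J-\lambda_{r+1}I)$. Then (2) holds with $b=\beta(\lambda_N-\min_iJ_{ii})$. For a matrix without self-interactions $b=\beta\lambda_N$, so neither the $r$ lowest eigenvalues nor their eigenvectors enter the bound. The threshold 1 cannot be raised, as the Curie–Weiss model shows (see Levin et al, 2010).

*Proof.* Again assume $b\ge1$. Let $Z(h)=\sum_Se^{h\cdot S-H(S)}$. We first show that for each $h$ there is a vector $m(h)$ such that, for all $\theta$,
$$\log Z(h+\theta)\le\log Z(h)+m(h)\cdot\theta+\tfrac12|\theta|^2+\sqrt r\,|\theta|+C\Lambda\log2r. \tag{11}$$

Put $\Gamma(u)=\sum_Se^{h\cdot S-|AS-u|^2/2}$. Grouping pairs of states by their sum $U$, as before,
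$$\Gamma(u+v)\Gamma(u-v)=\sum_Ue^{h\cdot U-|AU/2-u|^2}\sum_{S_D}e^{-|A_DS_D-v|^2}.$$
By Lemma 2 and (6), applied to $\sqrt2A_D$, the inner sum is at most $e^{C\Lambda}$ times its value at $v=0$. So $\log\Gamma$ is midpoint concave up to an error $e_0=C\Lambda$.

Such a function is close to a concave one (cf. Hyers & Ulam, 1952). On a segment parametrized by $[0,1]$, let $\psi$ be the chord minus $\log\Gamma$. We may suppose that its maximum is at some $t\le1/2$. Then $\psi(t)\le\frac12\psi(2t)+e_0\le\frac12\psi(t)+e_0$, so $\psi\le2e_0$. For convex combinations of $2^j$ points the error is thus at most $2je_0$. By Carathéodory's theorem $r+2$ points suffice to form the least concave majorant, which therefore exceeds $\log\Gamma$ by at most $e_1=C\Lambda\log2r$. A supergradient $\lambda$ of the majorant at zero gives
$$\Gamma(u)e^{-\lambda\cdot u}\le e^{e_1}\Gamma(0)\quad\text{for all }u.$$

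Let $\pi$ and $\pi'$ be the product measures with fields $h-A^T\lambda$ and $h-A^T\lambda+\theta$, and let $V,V'$ be their matrices of variances. As a function of $u$, the left side above is proportional to $\mathbf E_\pi e^{-|AS-\lambda-u|^2/2}$. This expectation at $u=0$ is thus within a factor $e^{e_1}$ of its supremum. Using both halves of Lemma 2,
$$\frac{Z(h+\theta)}{Z(h)}=\mathbf E_\pi e^{\theta\cdot S}\ \frac{\mathbf E_{\pi'}e^{-|AS-\lambda|^2/2}}{\mathbf E_\pi e^{-|AS-\lambda|^2/2}}\lesssim e^{e_1}\,\mathbf E_\pi e^{\theta\cdot S}\left[\frac{\det(I+AVA^T)}{\det(I+AV'A^T)}\right]^{1/2}.$$
With $m(h)=\mathbf E_\pi S$ we have $\mathbf E_\pi e^{\theta\cdot S}\le e^{m(h)\cdot\theta+|\theta|^2/2}$. Also $v_i\le e^{2|\theta_i|}v_i'$, and
$$\det(I+AVA^T)=\sum_{|B|\le r}d(B)\prod_{i\in B}v_i.$$
So the ratio of determinants is at most $e^{2\sqrt r|\theta|}$, and (11) follows.

Now define
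$$\Phi(y)=\inf_h\Big\{\log Z(h)+m(h)\cdot(y-h)+\tfrac{1+\delta}2|y-h|^2\Big\}.$$
By (11), $\Phi\le\log Z\le\Phi+R$ with $R=C\Lambda\log2r+r/2\delta$. The function $\Phi(y)-\frac{1+\delta}2|y|^2$ is an infimum of affine functions, hence concave.

We finish with the Gaussian decomposition of Bauerschmidt & Bodineau (2019). The measure $\mu$ is the $S$-marginal of the law of $(S,g)$, $g\in\mathbf R^N$, proportional to
$$\exp\{-|g|^2/2+(h+K^{1/2}g)\cdot S-H(S)\}.$$
The density of $g$ is proportional to $e^{-|g|^2/2}Z(h+K^{1/2}g)$. Its potential differs by a function of oscillation at most $R$ from $|g|^2/2-\Phi(h+K^{1/2}g)$. The latter is strongly convex with modulus $1-(1+\delta)(1-\delta)=\delta^2$. Such a potential has Poincaré constant at most $\delta^{-2}$ (Brascamp & Lieb, 1976), and the perturbation costs a factor $e^R$ (Holley & Stroock, 1987). Thus
$$\operatorname{Var}\mathbf E[f\mid g]\le e^R\delta^{-2}\,\mathbf E\big|K^{1/2}\operatorname{Cov}(f,S\mid g)\big|^2.$$

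Given $g$, Proposition 1 applies with a constant $\tau_0=e^{C\Lambda}$. In particular $\operatorname{Var}(\theta\cdot S\mid g)\le\tau_0|\theta|^2$, so $|\operatorname{Cov}(f,S\mid g)|^2\le\tau_0\operatorname{Var}(f\mid g)$. Further conditioning decreases expected variances, so also $\mathbf E\operatorname{Var}(f\mid g)\le\tau_0\mathcal E(f)$. Altogether
$$\operatorname{Var}_\mu f\le(\tau_0+e^R\delta^{-2}\tau_0^2)\,\mathcal E(f),$$
which is the assertion, since $\delta^{-2}\le e^{2/\delta}$. ∎

## 4 RETRIEVAL PROPERTIES AFTER UNLEARNING

What do these bounds say about algorithm (1)? For the failed limit $J=-\xi\xi^T$, Proposition 1 gives
$$\tau\le\exp\{C(1+\beta\max_i\xi_i^2)\} \tag{12}$$
for every $N$, $\xi$, $h$ and $\beta$. A memory therefore lives for a time set by the single-spin energy $\max_i\xi_i^2$, however many neurons take part in it. If all $\xi_i^2=O(1/N)$, this time stays bounded down to temperatures of order $1/N$.

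The limit need not be reached exactly. If $\beta\|J+\xi\xi^T\|\le1/4$ in operator norm, Proposition 2 applies with $K=\beta(J+\xi\xi^T)+I/4$. At any given temperature, (12) thus holds for the normalized iterates of a failed run from some step on.

When the limit is a projector $P$ of rank $s<N$, write $\beta P=\beta I-\beta(I-P)$. Proposition 1 applies with $r=N-s$ and $b=\beta\max_i(1-P_{ii})$. The lifetime of the memories is then limited by the number of dimensions that the patterns leave unused. The lower bound of Proposition 1, with $N=r+1$, is the projector on a single pattern.

The bounds also show that a short unlearning cannot create a memory. Suppose $\beta\|J^H\|\le1-\delta$. Let any rule subtract $m$ positive semidefinite terms of rank one, lowering each $\beta J_{ii}$ by at most $b$ in total. Then Proposition 2 applies with $r=m$. For fixed $b$, $\delta$ and $c>0$, a relaxation time $e^{cN}$ requires at least of order $N/\log^2N$ steps.

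Finally, add to (2) a Hebbian term $W^TW$ of arbitrary strength, with $W$ of size $q\times N$. Slow modes may now exist, but their number has a bound that does not involve $A$. Under the hypotheses of Proposition 2, *at most $(2\|W\|\sqrt N+3)^q$ relaxation rates of the dynamics, including the rate zero, are below $4^{-q}/\tau_*$.*

We use the mixture argument of Koehler et al (2025). Sum $e^{u\cdot WS-|u|^2/2}$ over the $u\in\mathbf Z^q$ with $\max_l|u_l|\le\|W\|\sqrt N+1$. The result, divided by $e^{|WS|^2/2}$, lies between $e^{-q/8}$ and $(1+\sqrt{2\pi})^q$. So the ratio of $\mu$ to a certain mixture varies by a factor of at most $4^q$. The mixture has one component for each $u$, and each component is covered by Proposition 2. If $f$ has mean zero under every component, it follows that $\mathbf E_\mu f^2\le4^q\tau_*\mathcal E(f)$. The minimax principle gives the statement.

## 5 CONCLUSION

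We have shown that a negative semidefinite synaptic matrix of fixed rank and bounded entries has, at any fixed positive temperature, a relaxation time bounded independently of the network size. The same holds after adding couplings whose spectral width, in units of temperature, is bounded away from 1 from below. In particular, the memory breakdown after failed unlearning is total in the dynamical sense.

We have not determined whether the logarithms of $r$ in the bounds are necessary. Our results concern the spectral gap. For $h=0$ they imply mixing from every initial state in $O(\tau(1+b)N^2)$ sweeps, and we leave open whether $O(\log N)$ sweeps suffice for fixed $r$, $b$ and $\delta$.
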